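# Depth of Fractional Wavelet Scattering Networks and the Arithmetic of the Angle

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fractional wavelet scattering network (FrScatNet) multiplies by a chirp before every wavelet convolution and modulus. Like a conventional scattering network, it is truncated after about $J$ layers when its averaging window has size $2^J$. This paper asks at which angles $\alpha$ such a depth can suffice, and shows that for sampled signals the answer is arithmetic. We consider networks without subsampling whose Parseval filter banks have Hölder continuous, polynomially decaying transfer functions. Let $\theta_i=\cot\alpha_i/(2\pi)$. We first prove a nonlinear analogue of Weyl's inequality. For every input on $\mathbb Z^d$, on average over shifts within one window along axis $i$, the first $M$ layers capture at most a fraction $10MW^{-\kappa}$ of the energy. Here $W=\min_{q\ge1}(q+4^J\operatorname{dist}(q\theta_i,\mathbb Z))$, and $\kappa>0$ depends only on the filters. The same holds on $\mathbb R^d$ with $W=1+4^J|\theta_i|$. We then show that, on $\mathbb Z^d$, capturing half the energy of every input requires depth exponential in $J$, unless every $\theta_i$ is a reduced fraction with an even numerator or denominator. At those angles, depth $O(J)$ suffices for sufficiently narrow-band filters. For standard orthogonal wavelets on $\mathbb Z$, the exponential order is exact at almost every angle.**

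***Index Terms*—Diophantine approximation, energy propagation, fractional wavelet transform, Gauss sums, wavelet scattering.**

## I. Introduction

The deep scattering network (DSN) [1], [2] cascades wavelet filters and moduli, and outputs local averages over a window of size $2^J$. It can be truncated early because each modulus moves energy to lower frequencies. For suitable one-dimensional wavelets and band-limited inputs, a depth proportional to $J$ captures most of the energy [3], [4]. Liu *et al.* [5] replaced the wavelets by fractional wavelets of angle $\alpha$, which gives the fractional wavelet scattering network (FrScatNet). Shi *et al.* [6] formulated a theory of this network. They also proposed a fast algorithm that stops at order $J+1$ for every angle, and selected the angle from a grid by its empirical merit.

Unfortunately, the reason for early truncation does not carry over. A modulus moves energy towards the ordinary frequency zero, and the chirp of the next layer then moves it away again. After sampling, the chirp is also aliased, so its behavior depends on how well $\cot\alpha/(2\pi)$ is approximated by rational numbers. This raises the question studied here: *at which angles can a FrScatNet be as shallow as a DSN?*

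Known results do not answer it. For the DSN at a fixed window, Führ and Getter [7] showed that rough inputs can make the energy decay arbitrarily slowly. Getter proved exponential decay on discrete groups [8], and energy conservation for every Parseval bank of integrable filters whose low-pass response is nonzero at the origin [9]. The positive results rely on the low-frequency content of nonnegative functions, which a chirp destroys. For fractional and related networks, [10] and [11] treat invariance, stability and layerwise energy identities. To our knowledge, no earlier work bounds the necessary depth from below in terms of the window and the angle.

The objective of this paper is to give such a bound and to identify its exceptions. First, we bound the energy in the first $M$ layers by $M$ times a negative power of the quantity that governs quadratic Weyl sums [12]. The bound holds for every input after averaging over shifts, and for localized inputs without averaging. Then we show that a sampled FrScatNet needs exponentially many layers in $J$, for every regular filter bank, whenever the sampled chirp has mean zero. If the mean is nonzero, $O(J)$ layers suffice for narrow-band banks. The obstruction differs from that of [7], since it occurs for band-limited inputs and is caused by the angle.

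The main difficulty is that the modulus prevents an exact computation beyond the first layer. One-step estimates allow the scale to grow by a constant factor per layer, which gives only a linear lower bound on the depth. The exponential bound comes from a renewal property: each use of a coarse filter erases the fine structure that was needed to correlate with the chirp.

Several tools are borrowed. The monotonicity of translation differences along the cascade is standard [1], [9], and Lemma 3 is a perturbed form of it. The averaging in Lemma 4 is in the spirit of Weyl differencing. The quadratic recursion across scales follows the pattern of multiscale analysis [13]. The demodulation step in Theorem 3(ii) comes from [3], [4]. Rational chirp rates are known to be special in the linear dynamics of the quantum kicked rotor [14], from which we take the word "resonant."

Section II fixes the setting. Section III bounds the captured energy, and Section IV treats the depth of sampled networks. Section V discusses applications, and Section VI concludes. The longer proofs are in the appendices.

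## II. Preliminaries

### A. Notation and Definitions

Signals belong to $L^2(\mathbb G)$, where $\mathbb G=\mathbb R^d$ or $\mathbb Z^d$. We write $j=\sqrt{-1}$ and $\|x\|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$, and $\hat f$ denotes the unitary Fourier transform. When $\mathbb G=\mathbb Z^d$, frequencies are taken modulo $2\pi$ and $|\omega|=\operatorname{dist}(\omega,2\pi\mathbb Z^d)$. The output of the filter with transfer function $\Psi$ is written $\Psi\{f\}$.

For $\alpha\in(0,\pi)^d$, put

$$\theta_i=\frac{\cot\alpha_i}{2\pi},\qquad \chi(t)=\exp\Big(j\pi\sum_{i=1}^d\theta_it_i^2\Big).\tag{1}$$

The fractional convolution of [6] is $f*_\alpha g=\chi^*\cdot((\chi f)*g)$. Sampling with spacing $\Delta$ instead of $1$ multiplies each $\theta_i$ by $\Delta^2$.

We single out any one coordinate, call it the first, and write $\theta=\theta_1$. For $x\in\mathbb R$ or $x\in\mathbb Z$, according to $\mathbb G$, let $\mathsf T_xf(t)=f(t-xe_1)$. The fractional translation is $\mathsf T_x^\alpha=\chi^*\mathsf T_x\chi$.

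### B. Regular Wavelet Filter Banks

Let $\Psi_\lambda$ be transfer functions indexed by $\lambda=(p,k)$, where $p\in\mathbb Z$ and $1\le k\le K$. The *scale* of $\lambda$ is $2^p$. Write $\Psi_p=(\Psi_{p,k})_k\in\mathbb C^K$.

*Definition 1:* The bank is *regular*, with constants $B\ge1$ and $0<s\le1$, if $\Psi_p(0)=0$ for all $p$, $\sum_p|\Psi_p(\omega)|^2=1$ for $\omega\ne0$, and

$$|\Psi_p(\omega)-\Psi_p(\omega')|\le B(2^p|\omega-\omega'|)^s,\qquad|\Psi_p(\omega)|\le B(1+2^p|\omega|)^{-s}.\tag{2}$$

On $\mathbb R^d$, this covers every dyadic directional Parseval family whose mother wavelet has mean zero and a Hölder continuous Fourier transform with power decay. On $\mathbb Z$, it covers the undecimated Haar, Daubechies and orthogonal spline banks [15], with $\Psi_p=0$ for $p\le0$.

All banks below are regular. Unless stated otherwise, positive constants $C$ and $c$ depend only on $(B,s)$. For $L>0$, define

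$$\Phi_L=\Big(1-\sum_{2^p\le L}|\Psi_p|^2\Big)^{1/2},\qquad V_L=\big((\Psi_p)_{2^p\le L},\Phi_L\big).$$

Thus $\Phi_L$ is the low-pass response for the window $L$, and $V_L(\omega)$ is a unit vector. The phase of the low-pass filter does not affect any energy, so we take it to be zero. Finally, put

$$\sigma=s/8,\qquad w_L(\omega)=(1+L|\omega|)^{-\sigma}.$$

*Lemma 1:* The following hold for all $L,\ell>0$.

(a) $\Phi_L^2\le C(1+L|\omega|)^{-2s}$. In particular, $\Phi_L^2\le C(\ell/L)^sw_L$ where $|\omega|\ge1/\ell$.

(b) There is $c_0\in(0,1]$ such that $\Phi_L^2\ge1/2$ where $|\omega|\le c_0/L$. Moreover, $w_L\le C\sum_{i\ge0}2^{-i\sigma}\Phi^2_{2^{-i}L}$.

(c) If $L|h|\le1$, then $|V_L(\omega-he_1)-V_L(\omega)|\le C(L|h|)^\sigma w_L(\omega)$.

*Proof:* See Appendix A. ■

### C. The FrScatNet and Its Captured Energy

Following [6], define $U^\alpha[\lambda]f=|\Psi_\lambda\{\chi f\}|$. For a path $l=(\lambda_1,\dots,\lambda_m)$, let

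$$U^\alpha[l]=U^\alpha[\lambda_m]\cdots U^\alpha[\lambda_1],\qquad S^\alpha[l]f=\chi^*\,\Phi_L\{\chi U^\alpha[l]f\}.$$

Let $\Lambda_L$ be the set of indices of scale at most $L$. The energy captured by the first $M$ layers is

$$\mathcal E_{M,L}(f)=\sum_{m=0}^{M-1}\sum_{l\in\Lambda_L^m}\|S^\alpha[l]f\|^2.\tag{3}$$

Each layer is an isometry followed by moduli. Hence $\mathcal E_{M,L}^{1/2}$ is positively homogeneous and $1$-Lipschitz, as in [6, Theorem 1].

We do not use the energy conservation theorem of [6], because its proof relies on an inequality that fails for a nonconstant chirp. Indeed, for positive functions $u$ and $g$, [6, Lemma 2] with input $\chi^*u$ and zero modulation asserts that $|(\chi u)*g|\ge u*g$. The triangle inequality gives the strict reverse.

### D. The Weyl Function of an Angle

*Definition 2:* For $L\ge0$, let

$$W(L)=\begin{cases}\displaystyle\min_{q\in\{1,2,\dots\}}\big(q+L^2\|q\theta\|_{\mathbb T}\big),&\mathbb G=\mathbb Z^d,\\[2mm]1+L^2|\theta|,&\mathbb G=\mathbb R^d.\end{cases}\tag{4}$$

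The function $W$ is continuous and nondecreasing, $W(0)=1$, and

$$W(rL)\le r^2W(L),\qquad r\ge1.\tag{5}$$

On $\mathbb Z^d$, it has the following further properties.

- $W(L)<2$ for $L<1$. By Dirichlet's approximation theorem, $W(L)\le2L$ for $L\ge1$.
- If $\theta=a/b$ in lowest terms, then $W(L)=b$ for $L\ge b$. If $\theta$ is irrational, then $W(L)\to\infty$.
- Call $\theta$ *Diophantine* if $\|q\theta\|_{\mathbb T}\ge c_\theta q^{-r}$ for some $c_\theta,r>0$ and all $q\ge1$. Almost every $\theta$ is Diophantine, and then $W(L)\ge c'_\theta L^{2/(r+1)}$.

The next lemma provides a short translation that produces a frequency shift lying between two prescribed scales.

*Lemma 2:* Suppose that $\nu\ge20$, $W(L)\ge2$ and $W(L')=\nu^6W(L)$. There is a shift $0<q\le L'/\nu$, integral on $\mathbb Z^d$, such that $h=2\pi q\theta$ satisfies

$$\nu/L'\le|h|\le20/(\nu L).\tag{6}$$

On $\mathbb Z^d$, $h$ is reduced to $[-\pi,\pi]$.

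*Proof:* See Appendix B. ■

## III. Energy Captured at Finite Depth

### A. A Random Path Model

An *ensemble* is an element $\mathbf u$ of $L^2(I\times\mathbb G)$, where $I$ is a $\sigma$-finite measure space. Filters, multiplications and moduli act on each member, and energies are integrated over $I$. A family of ensembles indexed by paths is again an ensemble. We write $\|\hat{\mathbf u}(\omega)\|_I$ for the norm over the index at a fixed frequency.

Let $\|\mathbf u\|=1$, and allow all scales $p\in\mathbb Z$. By the Parseval identity, the numbers $\|U^\alpha[\lambda_1,\dots,\lambda_m]\mathbf u\|^2$ are the finite-dimensional distributions of a random sequence $(\lambda_m)_{m\ge1}$. Let $X_m$ be the scale of $\lambda_m$. Let $\mu_m$ be the spectral probability measure of the ensemble formed by $\chi U^\alpha[l]\mathbf u$ over all paths $l$ of length $m-1$.

Since $\Phi_L^2=\sum_{2^p>L}|\Psi_p|^2$ almost everywhere, output by the low-pass filter corresponds to the first use of a scale above $L$. Therefore

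$$\mathbb P(X_m>L)=\int\Phi_L^2\,d\mu_m,\qquad\mathcal E_{M,L}(\mathbf u)=\mathbb P\Big(\max_{m\le M}X_m>L\Big).\tag{7}$$

In particular, $\mathcal E_{M,L}$ is nonincreasing in $L$. For a fixed horizon $M$, define

$$Y_L=\#\{m\le M:X_m>L\},\qquad N(L)=\sum_{m=1}^M\int w_L\,d\mu_m\le M.$$

The function $N$ is nonincreasing, and $N(L/r)\le r^\sigma N(L)$ for $r\ge1$.

We use two kinds of unitary *test operators* $\mathcal R$, each with an associated frequency $h$:

1. $\mathcal R\mathbf u(y,t)=\mathbf u(\tau y,t-qe_1)$, where $\tau$ is a measure-preserving bijection of $I$. Here $h=2\pi q\theta$, reduced on $\mathbb Z^d$.
2. $\mathcal R\mathbf u=\zeta e^{jht_1}\mathbf u$, where $|\zeta|=1$.

They do not act on path indices. Put $\mathcal Z=\chi\mathcal R\chi^*$. For the first kind, $\mathcal Z=e^{-j\pi\theta q^2}e^{jht_1}\mathcal R$, and for the second, $\mathcal Z=\mathcal R$. In both cases, $\mathcal Z$ shifts the spectrum by $he_1$.

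*Definition 3:* An ensemble is *$L$-flat* if, for every shift $q$, some test operator of the first kind with that shift satisfies $\|\mathcal R\mathbf u-\mathbf u\|\le(|q|/L)\|\mathbf u\|$. Let $P(M,L)$ be the supremum of $\mathcal E_{M,L}(\mathbf u)$ over $L$-flat unit ensembles, with $P(0,L)=0$.

The following three lemmas hold for every unit ensemble $\mathbf u$. The first transports an approximate symmetry to the outputs. Its error involves $N(L)$ in place of the number of layers, which is essential below.

*Lemma 3:* Let $\mathbf s$ be the ensemble of the chirped outputs $\chi S^\alpha[l]\mathbf u$ occurring in (3). If $\mathcal R$ is a test operator with $L|h|\le1$, then

$$\|\mathcal Z\mathbf s-\mathbf s\|^2\le\|\mathcal R\mathbf u-\mathbf u\|^2+C(L|h|)^\sigma N(L).\tag{8}$$

The second says that the first scale above $L$ is rarely far above $L$.

*Lemma 4:* Let $\nu\ge20$ and $L\le L'$, with $L\ge1$ on $\mathbb Z^d$. Suppose that a test operator satisfies (6) and $\|\mathcal R\mathbf u-\mathbf u\|\le1/\nu$. Let $m_*$ be the first $m$ with $X_m>L$. Then

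$$\mathbb P(m_*\le M,\ X_{m_*}>L')\le C\nu^{-\sigma/3}(1+N(L)).\tag{9}$$

The third expresses renewal: after a coarse filter, the signal is nearly flat again.

*Lemma 5:* Let $\ell\le L$, and let $M'\ge0$ be an integer. Let $Y'_L$ count the times $m\le M$ such that $X_m>L$ and $X_{m'}>L$ for some $m'\in(m,m+M']$. Then

$$\mathbb EY'_L\le2P(M',\ell)\,\mathbb EY_L+C(\ell/L)^sN(L).\tag{10}$$

If $P(M',\ell)\le1/4$, then also

$$\mathbb EY_L\le2\Big\lceil\frac M{M'+1}\Big\rceil\mathbb P(Y_L>0)+C(\ell/L)^sN(L).\tag{11}$$

*Proof of Lemmas 3–5:* See Appendix C. ■

### B. A Nonlinear Weyl Inequality

To pass three well-separated scales within $M$ layers, the path must either overshoot or use coarse filters twice within $M/2$ layers. Lemmas 4 and 5 turn this observation into a quadratic recursion for $P$, whose solution is the following bound.

*Proposition 1:* There is $\kappa_0=\kappa_0(B,s)>0$ such that $P(M,L)\le2MW(L)^{-\kappa_0}$ for all $d$, $\alpha$, $M$ and $L$.

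*Proof:* See Appendix D. ■

In the theorems, $\kappa\in(0,\kappa_0]$ denotes a sufficiently small constant depending only on $(B,s)$, and $J\ge0$ is an integer.

*Theorem 1:* Let $\mathbb G=\mathbb R^d$ or $\mathbb Z^d$, and let the bank be regular. For every angle, every $f\in L^2(\mathbb G)$, every $M\ge1$ and $L=2^J$,

$$\operatorname*{avg}_{|x|\le L}\ \mathcal E_{M,L}(\mathsf T_xf)\le10\,M\,W(L)^{-\kappa}\|f\|^2,\tag{12}$$

where the average is uniform over real or integer shifts, respectively.

*Proof:* Let $\varrho(x)=e^{-|x|/L}$ and $\mathbf u(x,t)=\varrho(x)f(t-xe_1)$. On $\mathbb R$, we have $|\varrho'|=\varrho/L$ almost everywhere. On $\mathbb Z$, we have $|\varrho(x)-\varrho(x-1)|\le(\varrho(x)+\varrho(x-1))/(2L)$. In both cases,

$$\|\varrho(\cdot-q)-\varrho\|\le(|q|/L)\|\varrho\|.\tag{13}$$

Taking $\tau x=x-q$ shows that $\mathbf u$ is $L$-flat. Moreover, $\varrho^2\ge e^{-2}$ for $|x|\le L$, while $\|\varrho\|^2$ equals $L$ on $\mathbb R$ and $\coth(1/L)\le L+1$ on $\mathbb Z$. The left side of (12) is thus at most $\frac23e^2P(M,L)\|f\|^2$. Proposition 1 completes the proof. ■

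*Remark 1:* Up to the exponent, $W$ is the correct quantity in (12). Let $\chi f$ have its spectrum in $|\omega|\le c_0/(2L)$. The spectrum of $\chi\mathsf T_xf$ is shifted by $2\pi\theta xe_1$. By Lemma 1(b), the first layer captures half the energy whenever this shift is at most $c_0/(2L)$. On $\mathbb Z^d$, take $x=iq$, where $q$ attains (4) and

$$|i|\le\min\{L/q,\ c_0/(4\pi L\|q\theta\|_{\mathbb T})\}.$$

These shifts form a fraction at least $c/W(L)$ of those in (12). On $\mathbb R^d$, an interval around zero does the same. Hence the left side of (12) can be as large as $c\|f\|^2/W(L)$.

*Remark 2:* One might average over fractional translations instead, since they preserve the match between a chirplet and the angle. However, $U^\alpha[\lambda]\mathsf T^\alpha_xf=\mathsf T_xU^\alpha[\lambda]f$. Applying Theorem 1 to each $U^\alpha[\lambda]f$ shows that the coefficients of orders $1,\dots,M$ of $\mathsf T_x^\alpha f$ obey the same averaged bound.

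### C. Fixed Inputs

For a localized input, no averaging is needed.

*Theorem 2:* In the setting of Theorem 1, suppose that $f$ is supported in a slab $|t_1-t_0|\le R$, where $R>0$. Then

$$\mathcal E_{M,L}(f)\le CM\big(W(L)^{-\kappa}+(R/L)^\kappa\big)\|f\|^2.\tag{14}$$

*Proof:* Normalize $\|f\|=1$ and put $\nu=\min\{W(L)^{1/12},(L/R)^{1/2}\}$. If $\nu<20$, the claim follows by enlarging $C$. Otherwise, let $L_1=L/\nu^2$ and $L_0=L/\nu^3$. By (5), $W(L_0)\ge\nu^6$, so $L_1\ge1$ on $\mathbb Z^d$.

The test operator $\mathcal R=e^{jh(t_1-t_0)}$ with $h=\nu/L$ satisfies (6) for the pair $(L_1,L)$, and $\|\mathcal Rf-f\|\le hR\le1/\nu$. If a scale above $L$ occurs by time $M$, then either it is the first scale above $L_1$, or $Y'_{L_1}\ge1$ with $M'=M$. By (9), (10) and Proposition 1,

$$\mathcal E_{M,L}(f)\le CM\nu^{-\sigma/3}+4M^2\nu^{-6\kappa_0}+CM\nu^{-s}\le CM^2\nu^{-c}.$$

The left side is at most $1$, so it is also bounded by the square root of the right side. This gives (14). ■

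*Corollary 1:* Suppose that $\theta\ne0$ on $\mathbb R^d$, or that $\theta$ is irrational on $\mathbb Z^d$. For every fixed $f\in L^2(\mathbb G)$ and all depths $M_J\le W(2^J)^{\kappa/4}$,

$$\lim_{J\to\infty}\mathcal E_{M_J,2^J}(f)=0.$$

These depths may grow exponentially in $J$ on $\mathbb R^d$, and also on $\mathbb Z^d$ if $\theta$ is Diophantine.

*Proof:* Put $R=LW(L)^{-1/3}$, which tends to infinity. By (14), the restriction of $f$ to $|t_1|\le R$ has captured energy $O(W(L)^{-\kappa/12})$. The remainder of $f$ tends to zero in norm, and $\mathcal E^{1/2}_{M,L}$ is $1$-Lipschitz. ■

## IV. Depth of Sampled Fractional Wavelet Scattering Networks

In this section $\mathbb G=\mathbb Z^d$. Define the *necessary depth*

$$D(J)=\inf\Big\{M:\ \mathcal E_{M,2^J}(f)\ge\tfrac12\|f\|^2\ \text{ for all }f\in L^2(\mathbb Z^d)\Big\}.$$

### A. Resonant Angles

*Definition 4:* The angle $\alpha$ is *resonant* if every $\theta_i$ is a fraction $a_i/b_i$ in lowest terms with $a_ib_i$ even. A bank is *$\epsilon$-narrow* if each $\Psi_\lambda$ is supported in a ball $|\omega-\omega_\lambda|\le\epsilon|\omega_\lambda|$.

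The DSN corresponds to $\theta_i=0/1$ and is resonant. By Weyl's equidistribution theorem and the evaluation of Gauss sums, $\alpha$ is resonant exactly when the sampled chirp has nonzero mean. Regular $\epsilon$-narrow banks exist for every $0<\epsilon\le1/5$; see Appendix E.

*Theorem 3:* Let $\mathbb G=\mathbb Z^d$.

(i) If $\alpha$ is not resonant, then every regular bank satisfies

$$D(J)\ge c\,2^{\kappa J}\qquad\text{for all }J\ge0,\tag{15}$$

where $c$ and $\kappa$ depend on $(B,s)$ but not on the angle.

(ii) If $\alpha$ is resonant and $b=b_1\cdots b_d$, then every regular $\epsilon$-narrow bank with $\epsilon\le(20\,d\,b^{3/2})^{-1}$ satisfies

$$D(J)\le5bJ+C',\tag{16}$$

where $C'$ depends only on the bank and on $b$.

Consequently, some regular bank has subexponential necessary depth at $\alpha$ if and only if $\alpha$ is resonant, and in that case some regular bank has depth $O(J)$.

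*Proof:* See Appendix E. ■

*Remark 3:* Part (i) needs no Diophantine condition. When $\theta$ is very close to a rational number, Theorem 1 is weak. In that case, the proof finds a region where the chirp is nearly antiperiodic, and a slowly varying input placed there is almost invisible.

*Remark 4:* Small denominators matter even among resonant angles. For any regular bank, Theorem 1 gives $D(J)\ge b_i^\kappa/20$ whenever $2^J\ge b_i$.

### B. Orthogonal Wavelets

The exponential order in (15) is attained by familiar filters. Let $d=1$, and consider the undecimated bank of a conjugate mirror filter $H$ with $H(0)=1$. Then

$$\Phi_{2^J}(\omega)=\prod_{p=0}^{J-1}|H(2^p\omega)|.$$

The Haar, Daubechies and orthogonal spline filters [15] satisfy

$$|H(\omega)|\ge c_H|\cos(\omega/2)|^r\quad\text{for some }c_H\in(0,1],\ r\ge1.\tag{17}$$

*Theorem 4:* Let such a bank be regular and satisfy (17). Put $\beta=c_H^{2J}\big(2^{-J-1}\|4^J\theta\|_{\mathbb T}\big)^{2r}$. Then, for $f\in L^2(\mathbb Z)$ and $M\ge1$,

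$$\|f\|^2-\mathcal E_{M,2^J}(f)\le(1-\beta)^{M-1}\|f\|^2.\tag{18}$$

In particular, the infinite network conserves energy for every irrational $\theta$. For every Diophantine $\theta$, $\log D(J)=\Theta(J)$ as $J\to\infty$.

*Proof:* Let $L=2^J$, let $u\ge0$ have unit norm, and put $\eta=\|\mathsf T^\alpha_Lu-u\|$. Taking moduli gives $\|\mathsf T_Lu-u\|\le\eta$. The two translations satisfy

$$\mathsf T_L\mathsf T_L^\alpha=e^{2\pi j\theta L^2}\,\mathsf T_L^\alpha\mathsf T_L,$$

and each product moves $u$ by at most $2\eta$. Hence $4\|L^2\theta\|_{\mathbb T}\le|e^{2\pi j\theta L^2}-1|\le4\eta$.

Let $\mu$ be the spectral measure of $\chi u$, so that $\int\sin^2(L\omega/2)\,d\mu=\eta^2/4$. By (17) and the product formula for cosines, $\Phi_L\ge c_H^JL^{-r}|\sin(L\omega/2)|^r$. Jensen's inequality gives $\int\Phi_L^2\,d\mu\ge\beta$.

Every propagated signal of positive order is nonnegative, so (18) follows. For Diophantine $\theta$, we obtain $D(J)\le2+1/\beta=2^{O(J)}$. Theorem 3(i) supplies the lower bound. ■

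## V. Implications for Applications

The fast algorithm of [6] computes some of the paths of order at most $J+1$. By Corollary 1, before subsampling, even the set of all such paths retains a vanishing fraction of the energy of each fixed input as $J\to\infty$. This holds at every nonconventional angle on $\mathbb R^d$, and at almost every angle on $\mathbb Z^d$.

This is consistent with the rapid decay reported in [6, Table I], where $\alpha_i=1.572$ and $J\le6$. With unit pixel spacing, these values give $W(2^J)<2$, so (12) imposes no restriction. In contrast, the grid used for classification in [6] consists of multiples of $\pi/20$. Their cotangents are algebraic, so with unit spacing $\theta$ is irrational unless the angle is $\pi/2$. Every nonconventional pair on that grid is therefore nonresonant.

Theorem 3 suggests a design rule for large windows: choose $\Delta^2\cot\alpha_i/(2\pi)$ to be resonant with a small denominator, such as $1/2$ or $2/3$, and use narrow-band filters.

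The results have three limitations. The exponent $\kappa$ obtained here is very small, so the bounds describe growth in $J$ and do not give useful numbers at $J=4$. Captured energy is not the same as classification accuracy. Finally, linear depth at resonant angles is proved only for narrow banks.

## VI. Conclusion

For regular filter banks, the energy captured by a FrScatNet at finite depth obeys a Weyl-type inequality whose constants are independent of the angle and the dimension. For sampled networks, this leads to an arithmetic dichotomy. If the chirp has mean zero, the necessary depth is at least exponential in the number of scales. Otherwise, it is at most linear for sufficiently narrow filters. The best exponent in (12), and the effect of subsampling, remain open.

## Appendix A
## Proof of Lemma 1

Part (a) is trivial for $L|\omega|\le1$. Otherwise, sum the second bound in (2) over $2^p>L$. The stated consequence follows because $\sigma\le s$.

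For (b), the Hölder bound and $\Psi_p(0)=0$ give $1-\Phi_L^2\le C(L|\omega|)^{2s}$, which determines $c_0$. Let $i\ge0$ be the least integer with $2^{-i}L|\omega|\le c_0$. Then $2^i\le C(1+L|\omega|)$, so $2^{-i\sigma}\Phi^2_{2^{-i}L}(\omega)\ge c\,w_L(\omega)$.

For (c), let $2^p\le L$. Then $1+2^p|\omega|\le2(1+2^p|\omega-he_1|)$. A weighted geometric mean of the two bounds in (2) gives

$$|\Psi_p(\omega-he_1)-\Psi_p(\omega)|^2\le C(2^p|h|)^{s/2}(1+2^p|\omega|)^{-3s/2}.$$

Let $\delta^2$ be the sum of the left sides over $2^p\le L$. Then $\delta\le2$, and

$$\delta^2\le C\big(|h|\min\{L,1/|\omega|\}\big)^{s/2}\le C\Big(\frac{L|h|}{1+L|\omega|}\Big)^{s/2}.$$

The values of $\Phi_L^2$ at the two frequencies differ by at most $2\delta$, so those of $\Phi_L$ differ by at most $\sqrt{2\delta}$. Therefore $|V_L(\omega-he_1)-V_L(\omega)|^2\le\delta^2+2\delta\le4\delta$, which proves (c).

## Appendix B
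## Proof of Lemma 2

By (5), $L'\ge\nu^3L$. On $\mathbb R^d$, we have $|\theta|L'^2\ge\nu^2$, and $q=\nu/(|\theta|L')$ has the required properties.

On $\mathbb Z^d$, we have $L\ge1$. Let $q_0$ attain $W(\nu L)$, and put $\delta=\|q_0\theta\|_{\mathbb T}$. Dirichlet's bound and (5) give

$$\delta\le\frac2{\nu L},\qquad q_0\le W(\nu L)\le\nu^{-4}W(L')\le2\nu^{-4}L'.$$

Since $W(L')\le q_0+L'^2\delta$, it follows that $L'^2\delta\ge W(L')/2$. Hence $\delta>0$ and $q_0/\delta\le2\nu^{-4}L'^2$.

Take $r=\lceil\nu/(L'\delta)\rceil$ and $q=rq_0$. Then

$$q\le q_0+\frac{\nu q_0}{L'\delta}\le4\nu^{-3}L'\le\frac{L'}\nu,\qquad\frac\nu{L'}\le r\delta\le\frac\nu{L'}+\delta\le\frac3{\nu L}.$$

In particular, $r\delta<1/2$. Thus $|h|=2\pi r\delta$, and (6) follows.

## Appendix C
## Proofs of Lemmas 3–5

*Proof of Lemma 3:* Let $\mathbf u_m=(U^\alpha[l]\mathbf u)_{l\in\Lambda_L^m}$ and $\mathbf g=\chi\mathbf u_m$. The spectral measure of $\mathbf g$ is at most $\mu_{m+1}$. Write $V_L\{\mathbf g\}=(\mathbf v,\mathbf s_m)$, so that $\mathbf u_{m+1}=|\mathbf v|$ and $\mathbf s=(\mathbf s_m)_{m<M}$.

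The Fourier transform of $\mathcal ZV_L\{\mathbf g\}$ is $V_L(\omega-he_1)\widehat{\mathcal Z\mathbf g}(\omega)$, and $\|\widehat{\mathcal Z\mathbf g}(\omega)\|_I=\|\hat{\mathbf g}(\omega-he_1)\|_I$. Since $V_L$ is a unit vector, expanding both squares gives

$$\begin{aligned}&\|\mathcal ZV_L\{\mathbf g\}-V_L\{\mathbf g\}\|^2-\|\mathcal Z\mathbf g-\mathbf g\|^2\\&\quad=2\operatorname{Re}\int\big(1-\langle V_L(\omega-he_1),V_L(\omega)\rangle\big)\,\langle\widehat{\mathcal Z\mathbf g}(\omega),\hat{\mathbf g}(\omega)\rangle_I\,d\omega\\&\quad\le C(L|h|)^\sigma\int w_L(\omega)\,\|\hat{\mathbf g}(\omega-he_1)\|_I\,\|\hat{\mathbf g}(\omega)\|_I\,d\omega\\&\quad\le C(L|h|)^\sigma\int w_L\,d\mu_{m+1}.\end{aligned}$$

Here we used Lemma 1(c), the bound $w_L(\omega)\le2w_L(\omega-he_1)$, and $2xy\le x^2+y^2$.

Next, $\|\mathcal Z\mathbf g-\mathbf g\|=\|\mathcal R\mathbf u_m-\mathbf u_m\|$. Also,

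$$\big\|\mathcal R|\mathbf v|-|\mathbf v|\big\|\le\|\mathcal Z\mathbf v-\mathbf v\|.$$

For the first kind of test operator, this follows from $\mathcal R|\mathbf v|=|\mathcal Z\mathbf v|$. For the second kind, it is an equality. Consequently,

$$\|\mathcal R\mathbf u_{m+1}-\mathbf u_{m+1}\|^2+\|\mathcal Z\mathbf s_m-\mathbf s_m\|^2\le\|\mathcal R\mathbf u_m-\mathbf u_m\|^2+C(L|h|)^\sigma\int w_L\,d\mu_{m+1}.$$

Summing over $0\le m<M$ proves (8). ■

*Proof of Lemma 4:* With the same notation, the probability in (9) equals

$$\sum_{m<M}\int\Phi_{L'}^2(\omega)\,\|\widehat{\chi\mathbf u_m}(\omega)\|_I^2\,d\omega.$$

Let $Q=\{|\omega|<|h|/2\}$. Outside $Q$, Lemma 1(a) and (6) give $\Phi_{L'}^2\le C\nu^{-s}w_{L'}\le C\nu^{-s}w_L$. This region contributes at most $C\nu^{-s}N(L)$.

Since $\Phi_{L'}\le\Phi_L$, the contribution of $Q$ is at most $\int_QF^2$, where $F(\omega)=\|\hat{\mathbf s}(\omega)\|_I$. We have $\|F\|\le1$, and Lemma 3 gives

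$$\|F(\cdot-he_1)-F\|^2\le\eta\triangleq C\nu^{-\sigma}(1+N(L)).$$

Put $n=\lceil\nu^{\sigma/3}\rceil$. The balls $Q-ihe_1$, $0\le i<n$, are disjoint. This is also true on the torus, since there $n|h|\le40\nu^{-23/24}<2\pi$. One of these balls carries at most $1/n$ of $\int F^2$. The triangle inequality now yields

$$\|F\|_{L^2(Q)}\le n^{-1/2}+n\sqrt\eta.$$

Squaring proves (9). ■

*Proof of Lemma 5:* Fix $m\le M$. Let $\mathbf v$ consist of $\Psi_\lambda\{\chi U^\alpha[l]\mathbf u\}$ over all paths $l$ of length $m-1$ and all $\lambda$ of scale above $L$. Its spectral measure is $\Phi_L^2\mu_m$, and $\|\mathbf v\|^2=\mathbb P(X_m>L)$. By (7), the probability that $m$ is counted by $Y'_L$ equals

$$\mathcal E_{M',L}(|\mathbf v|)\le\mathcal E_{M',\ell}(|\mathbf v|).$$

Write $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ is the spectral projection onto $|\omega|\le1/\ell$. Then $\|\mathsf T_q\mathbf v'-\mathbf v'\|\le(|q|/\ell)\|\mathbf v'\|$, so $|\mathbf v'|$ is $\ell$-flat. The Lipschitz property and Lemma 1(a) give

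$$\begin{aligned}\mathcal E_{M',\ell}(|\mathbf v|)&\le2P(M',\ell)\|\mathbf v'\|^2+2\|\mathbf v''\|^2\\&\le2P(M',\ell)\,\mathbb P(X_m>L)+C(\ell/L)^s\int w_L\,d\mu_m.\end{aligned}$$

Summing over $m$ proves (10).

The times counted by $Y_L$ but not by $Y'_L$ are more than $M'$ apart. Thus

$$Y_L\le Y'_L+\lceil M/(M'+1)\rceil\,\mathbf 1_{\{Y_L>0\}}.$$

Taking expectations and using (10) proves (11). ■

## Appendix D
## Proof of Proposition 1

Put $\gamma=\sigma/90$. We will choose $\nu_0\ge20$ first, and then $A\ge8/\sigma$ so large that

$$(2^{-A}\nu_0^{30})^\gamma\le1/16.\tag{A.1}$$

All constants $C$ below are independent of $\nu_0$ and $A$. We claim that

$$P(M,L)\le\Big(\frac{(2M)^A}{W(L)}\Big)^\gamma\qquad\text{for all }M\ge0,\ L>0.\tag{A.2}$$

Since $A\gamma\ge1$ and $P\le1$, this implies $P\le P^{1/(A\gamma)}\le2MW^{-1/A}$. The proposition then holds with $\kappa_0=1/A$.

We prove (A.2) for all $L$ with $W(L)\le2^n$ by induction on $n$, simultaneously for all $M$. Let $\rho=(2M)^A/W(L)$. The claim is trivial if $M=0$ or $\rho\ge1$, which covers $n=0$. Otherwise, put

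$$\nu=\nu_0\rho^{-1/30},\qquad\text{so that}\qquad\rho\nu^{30}=\nu_0^{30}.$$

By (A.1), $W(L)/\nu^{18}\ge16^{1/\gamma}M^A\ge2$. By continuity, there are $L_0<L_1<L_2<L_3=L$ with $W(L_i)=\nu^{6(i-3)}W(L)$. In particular,

$$W(L_1)\ge W(L_0)\ge16^{1/\gamma}M^A,\qquad L_0/L_1\le\nu^{-3}.\tag{A.3}$$

The induction hypothesis applies to every window at most $L_2$. Fix an $L$-flat unit ensemble $\mathbf u$.

*Step 1: $N(L_1)\le C$.* Let $R\ge1$ be a constant to be chosen. For $i\ge0$, put $\ell_i=4^{-i}L_1/R$. Let $M_i\ge0$ be the largest integer with $(2M_i)^A\le4^{-1/\gamma}W(\ell_i)$. By induction, $P(M_i,\ell_i)\le1/4$.

By maximality, (5) and (A.3),

$$(2(M_i+1))^A>4^{-1/\gamma}16^{-i}R^{-2}W(L_1)\ge16^{-i}R^{-2}M^A.$$

Since $A\ge8/\sigma$, this gives $M/(M_i+1)\le2R\,2^{i\sigma/2}$. Apply (11) with the windows $\ell_i\le2^{-i}L_1$, and use $N(2^{-i}L_1)\le2^{i\sigma}N(L_1)$. We obtain

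$$\mathbb EY_{2^{-i}L_1}\le CR\,2^{i\sigma/2}+C(2^{-i}/R)^s\,2^{i\sigma}N(L_1).$$

Lemma 1(b) and (7) now imply

$$N(L_1)\le C\sum_{i\ge0}2^{-i\sigma}\,\mathbb EY_{2^{-i}L_1}\le CR+CR^{-s}N(L_1).$$

Choose $R=R(B,s)$ so that the last coefficient is at most $1/2$. As $N(L_1)$ is finite, we conclude that $N(L_2)\le N(L_1)\le C$.

*Step 2: The recursion.* For $i=1,2,3$, let $m_i$ be the first time that the scale exceeds $L_i$. If $m_3\le M$, then one of the following occurs:

$$m_1=m_2\le M,\qquad m_2=m_3\le M,\qquad m_1<m_2<m_3\le M.$$

Apply Lemma 2 to the pairs $(L_1,L_2)$ and $(L_2,L_3)$. The resulting shifts are at most $L/\nu$, so flatness provides the test operators required by Lemma 4. By Step 1, each of the first two events has probability at most $C\nu^{-\sigma/3}$.

In the third event, one of the two gaps is at most $M'=\lfloor M/2\rfloor$, so $Y'_{L_1}\ge1$. The induction hypothesis gives

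$$P(M',L_0)\le(2^{-A}\rho\nu^{18})^\gamma\le\tfrac1{16},\qquad P(M,L_1)\le(\rho\nu^{12})^\gamma.\tag{A.4}$$

Since $\mathbf u$ is also $L_1$-flat, $\mathbb P(Y_{L_1}>0)\le P(M,L_1)$. Moreover, $\lceil M/(M'+1)\rceil\le2$. Thus (11) and (10), with $\ell=L_0$, yield

$$\mathbb EY_{L_1}\le4P(M,L_1)+C\nu^{-3s},\qquad\mathbb EY'_{L_1}\le8P(M',L_0)P(M,L_1)+C\nu^{-3s}.$$

Adding the three probabilities and taking the supremum over $\mathbf u$ gives

$$P(M,L)\le C_*\nu^{-\sigma/3}+8P(M',L_0)P(M,L_1),\tag{A.5}$$

where $C_*$ depends only on $(B,s)$.

*Step 3: Closing the induction.* We have $\nu^{-\sigma/3}=\nu_0^{-\sigma/3}\rho^\gamma$. By (A.4) and (A.1),

$$P(M',L_0)P(M,L_1)\le\rho^\gamma(2^{-A}\rho\nu^{30})^\gamma\le\rho^\gamma/16.$$

Choose $\nu_0$ so that $C_*\nu_0^{-\sigma/3}\le1/2$. Then (A.5) gives $P(M,L)\le\rho^\gamma$, which is (A.2). This completes the proof of Proposition 1.

## Appendix E
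## Proof of Theorem 3

*Part (i).* Relabel the coordinates so that $\theta=\theta_1$ is irrational, or equals $a_1/b_1$ with $a_1b_1$ odd. Let $L=2^J$. It suffices to find, for each $M$ and all $L\ge C$, a unit input with $\mathcal E_{M,L}\le CML^{-c}$. If $W(L)\ge L^{1/2}$, such an input exists by Theorem 1.

Otherwise, some $q\le L^{1/2}$ satisfies $\|q\theta\|_{\mathbb T}\le L^{-3/2}$. If $\|q\theta\|_{\mathbb T}=0$, replace $q$ by its divisor $b_1$. Let $h$ be the reduction of $2\pi q\theta$, so that $L|h|\le2\pi L^{-1/2}\le1$. Define

$$z(t_1)=-e^{-j\pi\theta q^2}e^{jht_1},\qquad\text{so that}\qquad\chi\mathsf T_q\chi^*=-z\,\mathsf T_q.$$

There is an integer $t_0$ with $|z(t_0)-1|\le|h|$. If $h\ne0$, this holds because $z$ moves around the circle in steps of size $|h|$. If $h=0$, then $z=-e^{-j\pi a_1b_1}=1$.

Let $f$ be the unit signal supported on the first axis and proportional to $e^{-|t_1-t_0|/L}$. By (13) and the bound $|z(t_1)-1|\le|h|(1+|t_1-t_0|)$,

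$$\|\mathsf T_qf-f\|\le L^{-1/2},\qquad\|zf-f\|\le CL^{-1/2}.$$

Apply Lemma 3 with $\mathcal R=\mathsf T_q$ and with $\mathcal R=z$. The chirped outputs satisfy

$$\|z\mathsf T_q\mathbf s+\mathbf s\|^2+\|z\mathbf s-\mathbf s\|^2\le CML^{-\sigma/2}.$$

On the other hand, they are low-pass. By Lemma 1(a),

$$\|\mathsf T_q\mathbf s-\mathbf s\|^2\le M\sup_\omega\big(\min\{q|\omega|,2\}^2\,\Phi_L^2(\omega)\big)\le CM(q/L)^{2s}\le CML^{-s}.$$

The identity

$$2\mathbf s=(z\mathsf T_q\mathbf s+\mathbf s)-z(\mathsf T_q\mathbf s-\mathbf s)-(z\mathbf s-\mathbf s)$$

therefore gives $\mathcal E_{M,L}(f)=\|\mathbf s\|^2\le CML^{-\sigma/2}$. This proves (15).

*Existence of narrow banks.* For each $p$, choose a maximal $(\epsilon2^{-p}/4)$-separated set $\{\omega_{p,k}\}_k$ in the shell $2^{-p}\le|\omega|\le2^{1-p}$. Its cardinality is bounded independently of $p$. Put

$$\eta_{p,k}(\omega)=\big(1-2^p|\omega-\omega_{p,k}|/\epsilon\big)_+,\qquad\Psi_{p,k}=\eta_{p,k}\Big/\Big(\sum_\lambda\eta_\lambda^2\Big)^{1/2}.$$

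Set $\Psi_{p,k}(0)=0$, and take unused filters to be zero. Away from the origin, the denominator is at least $3/4$. Only boundedly many tents, all of comparable scale, meet the support of any given tent. Hence (2) holds with $s=1$, and the bank is $\epsilon$-narrow.

*Part (ii).* The chirp has period $b_i$ in coordinate $i$, and hence period $b$ in every coordinate. Its mean $G$ satisfies $|G|^2=1/b$, because

$$\Big|\sum_{t\bmod b_i}e^{j\pi\theta_it^2}\Big|^2=\sum_{y\bmod b_i}e^{j\pi\theta_iy^2}\sum_{t\bmod b_i}e^{2\pi j\theta_iyt}=b_i.$$

Define

$$\mathcal D(u)=\sum_{i=1}^d\|u(\cdot-be_i)-u\|^2=\int\Gamma|\hat u|^2,\qquad\Gamma(\omega)=\sum_i|e^{jb\omega_i}-1|^2.$$

This form is unchanged by multiplication by $\chi$, is additive over the filter bank, and does not increase under the modulus. Also, $\Gamma\le b^2|\omega|^2$ everywhere, and $\Gamma\ge(2b|\omega|/\pi)^2$ for $|\omega|\le\pi/b$.

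*Demodulation.* Suppose that $v$ has its spectrum in the ball of $\lambda$. Multiplying $v$ by $e^{-j\omega_\lambda^{\mathrm T}t}$ before taking its modulus shows that

$$\big\||v|(\cdot-y)-|v|\big\|\le\epsilon|\omega_\lambda||y|\,\|v\|,\qquad\mathcal D(|v|)\le(b\epsilon|\omega_\lambda|)^2\|v\|^2.\tag{A.6}$$

Call $\lambda$ *coarse* if its ball meets $\{|\omega|\le1/b\}$. Since $\epsilon\le1/5$, that ball then lies in $0.8|\omega_\lambda|\le|\omega|\le1.5/b$. It follows that $\mathcal D(v)\ge(b|\omega_\lambda|/2)^2\|v\|^2$, and hence

$$\mathcal D(|v|)\le\mathcal D(v)/4\qquad\text{for coarse }\lambda.\tag{A.7}$$

*Energy near frequency zero.* Let $u$ be any propagated signal of positive order, normalized to unit norm. Let $\mathsf A$ be the average of the translations by $y\in\{0,\dots,b-1\}^d$. From (A.6), $|\omega_\lambda|\le\pi\sqrt d$ and the bound on $\epsilon$, we obtain

$$\|\mathsf A(\chi u)-Gu\|\le\pi db\epsilon\le0.16\,b^{-1/2},\qquad\mathcal D(u)\le0.025/b.$$

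In particular, $\|\mathsf A(\chi u)\|^2\ge0.7/b$.

The transfer function $\hat{\mathsf A}$ is a product of normalized Dirichlet kernels. It satisfies $|\hat{\mathsf A}|\le1$ and $|\hat{\mathsf A}||\omega_i|\le\frac\pi{2b}|e^{jb\omega_i}-1|$, so $|\hat{\mathsf A}|^2|\omega|^2\le3\Gamma/b^2$. Therefore, for every $r>0$,

$$\int_{|\omega|\le r}|\widehat{\chi u}|^2\,d\omega\ge\frac{0.7}b-\frac{3\mathcal D(u)}{b^2r^2}.\tag{A.8}$$

Taking $r=1/b$ shows that the next filter is coarse with probability at least $1/(2b)$.

*Contraction.* Put $v_\lambda=\Psi_\lambda\{\chi u\}$. By (A.7) and the Cauchy–Schwarz inequality,

$$\sum_\lambda\|v_\lambda\|\sqrt{\mathcal D(|v_\lambda|)}\le\Big(1-\frac3{8b}\Big)^{1/2}\sqrt{\mathcal D(u)}\le e^{-1/(6b)}\sqrt{\mathcal D(u)}.$$

Fix a unit input, and let $\mathcal D_m$ be the value of $\mathcal D$ at the normalized signal after $m$ steps of its random path. The left side above is the conditional expectation of the next value of $\sqrt{\mathcal D}$. Since $\mathcal D_1\le1$, we get

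$$\mathbb E\sqrt{\mathcal D_m}\le e^{-(m-1)/(6b)},\qquad m\ge1.\tag{A.9}$$

*Capture.* Let $L=2^J$ and $r=c_0/L$. If $\sqrt{\mathcal D_m}\le r/4$, then (A.8) is at least $1/(2b)$. By Lemma 1(b), the conditional probability that $X_{m+1}>L$ is then at least $1/(4b)$.

Let $\xi_m=\mathbb P(X_1,\dots,X_m\le L)$. Markov's inequality and (A.9) give

$$\xi_{m+1}\le\Big(1-\frac1{4b}\Big)\xi_m+\frac{4L}{c_0}e^{-(m-1)/(6b)},\qquad m\ge1.$$

Since $1-1/(4b)<e^{-1/(6b)}$, iteration yields $\xi_m\le C''Le^{-m/(6b)}$, where $C''$ depends only on the bank and on $b$. By (7), the captured energy is $1-\xi_m$. As $6\ln2<5$, this proves (16) and completes the proof of Theorem 3.
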